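# Walras' Law Is the Only Law: A Sonnenschein–Mantel–Debreu Theorem for Revenue Allocation in Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Lyu, Castro Fernandez and Kolar (2023) propose a data market that samples providers according to the utility gains of their updates and pays one unit per access. The access count is offered as a cheap substitute for the Shapley value. We ask what the worth of the providers' data implies about this count.

In general it implies nothing. At a trained model, the first-order gains obey Walras' law: their average under the sampling distribution is zero. We prove that there is no other restriction. The utility of every mixture and the gains at every mixture can be prescribed independently and exactly, with losses whose condition numbers are arbitrarily close to one. The same holds for every fixed lookahead horizon and for damped influence functions. Among scores that precondition by a function of the Hessian, only the exact inverse escapes. Moreover, for every cooperative game and every division of the budget, some market has that game as its coalition values and forces every no-regret sampler with small steps to approach that division. In least-squares markets, the sampler of Zhao et al. can cycle for its entire run, and finding an equilibrium is PPAD-complete.

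## 1. Introduction

A data market must decide whose data to buy and how much to pay each seller. Zhao et al. (2023) make both decisions with one algorithm. Their online stochastic mirror descent (OSMD) sampler favors providers whose updates have raised the consumer's utility, and revenue is proportional to the number of accesses. They bound the sampler's regret, and their experiments produce payments that resemble Shapley-based ones.

Suppose that ten hospitals sell model updates to a clinic. An auditor trains a model on every group of hospitals, and even on every weighted mixture, and records its utility. This table determines the Shapley value and every other solution concept of the cooperative game. What does it tell the auditor about the payments?

We approach the question by reading the market as an exchange economy. The sampling distribution is a price vector, the utility gains are excess demands, and OSMD raises the prices that are in excess demand. Once the model is fitted to the current mixture, the average update vanishes, so the average first-order gain vanishes too. This is Walras' law. For exchange economies, the Sonnenschein–Mantel–Debreu theorem says that aggregate excess demand has essentially no further structure. We prove the corresponding theorem for training, and it holds even after the auditor's entire table is fixed.

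**Contributions:** All of the following hold for losses whose Hessians are arbitrarily close to the identity.

- We characterize the joint behavior of mixture utilities and any finite family of Hessian-preconditioned scores (Theorem 4.2). For one score and $n$ providers, $n$ model parameters are sufficient and necessary (Proposition 4.3).
- Least squares with orthogonal designs already produces every such behavior of the commonly used scores, to any accuracy (Theorem 4.4).
- The OSMD sampler, with its sampling noise, clipping and original tuning, can be made to follow any smooth flow in a trapping region (Theorem 4.5).
- For every game and every division of the budget, there is a market in which low regret forces that division on any sampler (Theorem 4.6).
- Computing an equilibrium of a least-squares market is PPAD-complete (Theorem 5.1).

**Notation:** $\mathcal P$ is the probability simplex in $\mathbb R^n$, with vertices $e_i$ and center $o$. Its affine hull is $E$, and $E_0=E-o$. Interiors are relative to $E$. Smooth means $C^\infty$, and a smooth function on $\mathcal P$ is the restriction of one on $E$. We write $\partial_iF(p)$ for the derivative of $F$ at $p$ in the direction $e_i-p$, and $\partial F=(\partial_iF)_{i\le n}$. Norms are Euclidean unless marked, and $\circ$ is the entrywise product.

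**Organization:** Section 2 reviews related work and Section 3 describes the market. Section 4 gives the characterization and its consequences for budget and revenue allocation. Section 5 treats computation, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

Data valuation usually starts from the game of coalition utilities (Ghorbani and Zou, 2019). A cheaper family of methods scores data by the inner product of training and validation gradients (Ren et al., 2018; Pruthi et al., 2020; Fan et al., 2024). To first order, this is the gain used by Zhao et al. Influence functions insert an inverse Hessian, often damped (Koh and Liang, 2017), and truncated unrolling inserts a polynomial in the Hessian (Shaban et al., 2019).

The closest work shows that such scores can mislead. Shaban et al. (2019) give an example in which truncation prevents convergence to a stationary point. Roy, So and Ma (2023) show that gradients at a single model give no nontrivial necessary condition for that model to be the best on the Pareto set. Das et al. (2026) show that one-step lookahead misweights two quadratic sources when training starts far away. They also prove convergence for growing horizons when the outer objective is convex. The sources in their example share a Hessian, so the scores there become correct once the model is trained. We determine all possible behaviors at trained models, over the whole simplex and for every fixed horizon. We know of no earlier characterization of this kind.

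The form of our question comes from Sonnenschein (1973), Mantel (1974) and Debreu (1974), and cycling price adjustment goes back to Scarf (1960). Related universality theorems are known for competing species (Smale, 1976) and for learning in games (Andrade, Frongillo and Piliouras, 2021). None of them concerns fields generated by training a model. Our passage from the stochastic sampler to its mean flow follows the standard ODE method (Benaïm, 1999).

## 3. Preliminaries and Market Model

Fix $n\ge2$ and an interval $I=(\mu,\beta)$ with $0<\mu<1<\beta$. The interval may be arbitrarily short.

**Data Consumer** has a target $\theta\in\mathbb R^d$ and the least-squares utility
$$U(w)=\tfrac12\|\theta\|^2-\tfrac12\|w-\theta\|^2 .$$
Training starts at $w^0=0$, where $U=0$.

**Data Providers** have smooth losses $f_1,\dots,f_n$ on $\mathbb R^d$, whose Hessians have all their eigenvalues in $I$. Provider $i$ answers with the update $-\nabla f_i(w)$. We call $(f_1,\dots,f_n;\theta)$ a *market*. It is a *regression market* if
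$$f_i(w)=\sum_k\left(\tfrac12h_{ik}w_k^2-b_{ik}w_k\right),$$
which is least squares with an orthogonal design.

For a mixture $p\in\mathcal P$, define
$$w(p)=\arg\min_w\sum_ip_if_i(w),\qquad g_i(p)=-\nabla f_i(w(p)),\qquad H(p)=\sum_ip_i\nabla^2f_i(w(p)).$$
The *value function* is $V(p)=U(w(p))$. The market's *game* assigns to a nonempty coalition the value of its uniform mixture, and assigns zero to the empty coalition. By interpolation, every cooperative game comes from some polynomial $V$ in this way.

**Market Arbiter** spends a budget $B=KT$ over $T$ rounds, with a stepsize $\gamma\le1/\beta$. In round $t$ it chooses a multiset $S^t$ of $K$ providers. With $g_i^t=-\nabla f_i(w^t)$, the gains and the next model are
$$\Delta U_i^t=U(w^t+\gamma g_i^t)-U(w^t),\qquad w^{t+1}=w^t+\frac\gamma K\sum_{i\in S^t}g_i^t .$$
Provider $i$ is paid its total access count $N^T(i)$.

The OSMD sampler starts at $p^0=o$ and draws $S^t$ with replacement from $p^t$. If $i$ is drawn $k_i$ times, it sets $\hat u_i^t=k_i\Delta U_i^t/(Kp_i^t)$. Then $p^{t+1}$ is the entropic projection of $(p_i^te^{\eta\hat u_i^t})_i$ onto $\{p\in\mathcal P:\min_ip_i\ge\alpha/n\}$.

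Each map $w\mapsto w-\gamma\nabla f_i(w)$ is a $(1-\gamma\mu)$-contraction. All iterates, all proposals $w^t+\gamma g_i^t$ and all $w(p)$ therefore lie in the ball of radius $\max_i\|\nabla f_i(0)\|/\mu$. Zhao et al. normalize utility to $[0,1]$. Doing so on this ball only rescales $\eta$, the regret and the game by constants, so we omit it.

## 4. Scoring Rules and Walras' Law

A *rule* is a smooth function $\varphi:I\to(0,\infty)$. Its *scores* are
$$z_i^\varphi(p)=\big\langle\nabla U(w(p)),\ \varphi(H(p))\,g_i(p)\big\rangle .$$

| Rule | $\varphi(h)$ |
|---|---|
| One-step gain, or gradient alignment | $1$ |
| Lookahead by $\tau$ gradient steps | $\gamma\sum_{k=0}^{\tau-1}(1-\gamma h)^k$ |
| Damped influence function | $1/(h+\rho)$ with $\rho>0$ |
| Exact influence function | $1/h$ |

We write $z$ for the scores of $\varphi=1$. When $w^t=w(p)$, we have $\Delta U_i^t=\gamma z_i(p)+O(\gamma^2)$. Call a map $\zeta:\mathcal P\to\mathbb R^n$ *Walrasian* if $\sum_ip_i\zeta_i(p)=0$ for all $p$.

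**Lemma 4.1.** *Every $z^\varphi$ is smooth and Walrasian. With $\psi(h)=h\varphi(h)$,*
$$z_i^\varphi(p)=\big\langle\nabla U(w(p)),\ \psi(H(p))\,\partial_iw(p)\big\rangle. \tag{1}$$
*In particular, the exact influence function has scores $\partial V$.*

*Proof.* Optimality gives $\sum_ip_ig_i(p)=0$, which implies Walras' law. The implicit function theorem, applied to the same equation, shows that $w(\cdot)$ is smooth and that $H\partial_iw=g_i$. ∎

If every Hessian equals the identity, then $V$ is concave and $z=\partial V$, so the gains point toward the best mixture. Our main theorem shows that nothing of this survives when the Hessians are merely close to the identity.

**Theorem 4.2.** *Let $\varphi_1,\dots,\varphi_r$ be rules. The following are equivalent.*

1. *The functions $1/h,\varphi_1,\dots,\varphi_r$ are linearly independent on $I$.*
2. *For every smooth $V$ and all smooth Walrasian $\zeta^1,\dots,\zeta^r$, some market has value function $V$ and scores $z^{\varphi_j}=\zeta^j$ for every $j$.*

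*When these hold, the market can be taken with $d=rn$.*

For a single rule this is a dichotomy. Either the rule is a multiple of the exact influence function, or its scores are unrelated to $V$. With several rules it says more. For example, lookahead horizons $1,2,\dots,100$ can produce one hundred unrelated score fields in the same market.

For $r=1$, the dimension cannot be reduced.

**Proposition 4.3.** *Suppose that $d<n$ and that $V$ is not constant on any segment. Then, for every rule $\varphi$, each interior zero of $z^\varphi$ maximizes $V$.*

The losses in Theorem 4.2 are not quadratic. If an approximation is acceptable, quadratics suffice.

**Theorem 4.4.** *Let $\varphi$ be a rule that is not of the form $c/h+hP(h)$ with $c$ a constant and $P$ a polynomial. For every continuous $V^*$, every continuous Walrasian $\zeta$ and every $\varepsilon>0$, some regression market satisfies*
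$$|V(p)-V^*(p)|\le\varepsilon,\qquad\|z^\varphi(p)-\zeta(p)\|_\infty\le\varepsilon\qquad\text{for all }p\in\mathcal P.$$

The hypothesis covers the first three rows of the table.

### 4.1 Analysis of Budget Allocation

The scores describe trained models. The actual sampler sees a lagging model and noisy estimates. We now show that it inherits the same freedom.

Call a tuning *admissible* if $K$ and $\gamma$ are fixed while $\alpha\to0$, $\eta\log T\to0$ and $\eta T\to\infty$ as $T\to\infty$. The choice of Zhao et al., $\alpha=\sqrt{n/B}$ and $\eta=\sqrt{m\log(nB)/(nT)}$, is admissible for every fixed switching parameter $m$.

**Theorem 4.5.** *Let $X:E\to E_0$ be a smooth vector field with flow $\Phi_s$, and let $D\subset\operatorname{int}\mathcal P$ be a compact set containing $o$. Suppose that $\Phi_s(D)\subset D$ for all $s\ge0$, and fix $\sigma>0$ with $\Phi_\sigma(D)\subset\operatorname{int}D$.*

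*For every game $v$ and every $\varepsilon>0$, there are a regression market with coalition values within $\varepsilon$ of $v$ and a number $\gamma_0>0$ with the following property. Under any admissible tuning with $\gamma\le\gamma_0$, put $M=\lfloor\sigma/(\eta\gamma)\rfloor$. With probability tending to one, the OSMD sampler satisfies*
$$p^t\in D,\qquad\|p^{t+k}-\Phi_{k\eta\gamma}(p^t)\|\le\varepsilon$$
*simultaneously for all multiples $t$ of $M$ and all $0\le k\le M$ with $t+k\le T$.*

For $n\ge3$, take a field with an attracting periodic orbit through $o$. Let $D$ be a thin trapping neighborhood of the orbit and let $\sigma$ be its period. The sampling distribution then circles the orbit until the budget runs out. Under the original tuning it makes $\Theta(\sqrt{T\log T})$ revolutions, although the data never change and every provider is honest.

### 4.2 Analysis of Revenue Allocation

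One might hope that another sampler would tie payments to coalition values. Low regret itself rules this out. Define the realized regret
$$\widehat R=K\max_i\sum_{t<T}\Delta U_i^t-\sum_{t<T}\sum_{i\in S^t}\Delta U_i^t .$$
The regret $R_B$ of Zhao et al. lets the comparator switch providers, so $R_B\ge\mathbb E\widehat R$.

**Theorem 4.6.** *For every smooth $V$ and every $q\in\mathcal P$, there are a market with $d=n$ and value function $V$, and a constant $C$, such that*
$$\Big\|\frac{N^T}B-q\Big\|^2\le\frac{\beta\widehat R}{\gamma B}+C\Big(\gamma+\frac1{\gamma T}\Big)$$
*for all $K$, $T$, $\gamma\le1/\beta$ and every sequence of batches.*

Every sampler with $R_B=o(B)$ therefore has $\limsup_T\mathbb E\|N^T/B-q\|^2\le C\gamma$. The game and the vector $q$ are chosen independently. A provider who adds exactly zero to every coalition can receive almost the whole budget. So can a provider who harms every coalition, or one of two providers who are interchangeable in the game.

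For the OSMD sampler, regression markets are enough.

**Corollary 4.7.** *For every game $v$, every $q\in\mathcal P$ and every $\varepsilon>0$, there are a regression market with coalition values within $\varepsilon$ of $v$ and a number $\gamma_0>0$ such that*
$$\mathbb P\big(\|N^T/B-q\|\le\varepsilon\big)\to1$$
*for the OSMD sampler under every admissible tuning with $\gamma\le\gamma_0$.*

## 5. Computational Cost

Call $p$ an *$\varepsilon$-equilibrium* if $\max_iz_i(p)\le\varepsilon$. At an exact equilibrium no provider offers a first-order gain. By Walras' law, every provider that is being paid then has score zero. An arbiter who wishes to avoid cycles might try to compute such a mixture directly. With identity Hessians this is a concave quadratic program.

**Theorem 5.1.** *Given a rational regression market and a rational $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-complete. This holds for every fixed $I$. Hardness persists when $d=2n$ and both $1/\varepsilon$ and the magnitudes of all coefficients are polynomial in $n$.*

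## 6. Conclusion

The access count is not determined, even approximately, by what the providers' data achieve in any coalition or mixture. Fixed lookahead and damping do not restore a link between scores and values.

These are worst-case results, and they are compatible with the favorable experiments of Zhao et al. Our constructions place the consumer's target far from the trained models, so differences between mixtures are small relative to the total loss. They concern who is paid, and do not show that the delivered model is much worse than the best one available.

Two questions remain. The first is how many coordinates Theorem 4.4 requires for a given accuracy. The second is which distributional assumptions make the access count track a cooperative value.

## Appendix A. Technical Proofs

The *direct sum* of markets concatenates their parameters and targets and adds each provider's losses. Its Hessians are block diagonal, so value functions and scores add.

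### A.1 A building block

Take the $n$-dimensional parameter space $E\times\mathbb R$, with points $w=(x,y)$ and origin $(o,0)$. Fix a smooth compactly supported function $\chi(x,y)$ that equals one near $\mathcal P\times\{0\}$. Fix a closed ball $\Omega\subset E$ with $\operatorname{supp}\chi\subset\operatorname{int}\Omega\times\mathbb R$.

A block is specified by a smooth function $V$, a point $c\in\mathcal P$, a curvature $h\in I$, a smooth field $\xi:\Omega\to E_0$ and a small $\delta>0$. For $x\in\Omega$ put
$$Y_0(x)=V(x)+\tfrac12\|x-c\|^2-\tfrac12\|o-c\|^2,\qquad Y=\frac{2Y_0}{1+\sqrt{1-2\delta^2Y_0}},\qquad s=y-\delta Y(x).$$
Then $Y-\delta^2Y^2/2=Y_0$, and $Y$ is jointly smooth in $(x,\delta)$ near $\delta=0$. Define $\theta=(c,1/\delta)$ and
$$f_i(x,y)=h\Big[\tfrac12\|x-e_i\|^2+\tfrac12y^2+\chi(x,y)\Big(\tfrac12(s^2-y^2)-\delta s\,\langle\xi(x),e_i-x\rangle\Big)\Big]. \tag{2}$$

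**Lemma A.1.** *Let $\delta$ be small enough in terms of $V$, $c$, $h$ and a bound on the $C^2$ norm of $\xi$. Then (2) defines a market with $w(p)=(p,\delta Y(p))$ and value function $V$. Its Hessian $H(p)$ has the quadratic form*
$$(u,u')\mapsto h\big(\|u\|^2+\omega^2+2\delta\omega\langle\xi(p),u\rangle\big),\qquad\omega=u'-\delta\langle\nabla Y(p),u\rangle. \tag{3}$$

*Proof.* The term containing $\chi$ is $O(\delta)$ in $C^2$. Hence $\nabla^2f_i=h\,\mathrm{Id}+O(\delta)$ uniformly, and its eigenvalues lie in $I$.

For small $\delta$, we have $\chi=1$ near each point $(p,\delta Y(p))$ with $p\in\mathcal P$. There, up to an additive constant,
$$\sum_ip_if_i=h\big[\tfrac12\|x-p\|^2+\tfrac12s^2+\delta s\langle\xi(x),x-p\rangle\big].$$
Every term vanishes to second order at $x=p$, $s=0$. This point is therefore the minimizer, and the second-order terms give (3). Finally,
$$U(w(p))=\tfrac12\|o-c\|^2-\tfrac12\|p-c\|^2+Y(p)-\tfrac12\delta^2Y(p)^2=V(p).\qquad∎$$

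### A.2 Proof of Theorem 4.2

Suppose that statement 1 fails. Then $\sum_ja_j\varphi_j=a_0/h$ with $(a_1,\dots,a_r)\ne0$. By Lemma 4.1, every market satisfies $\sum_ja_jz^{\varphi_j}=a_0\partial V$, so statement 2 fails.

Now suppose that statement 1 holds. We first compute the scores of one block with $c=o$. For $u=e_i-p$, equation (1) reads
$$z_i^\varphi(p)=\psi(h)\langle\nabla V(p),u\rangle+\Big\langle\big(\delta(o-p),\,1-\delta^2Y(p)\big),\ \frac{\psi(H)-\psi(h)\mathrm{Id}}\delta\,\big(u,\,\delta\langle\nabla Y(p),u\rangle\big)\Big\rangle. \tag{4}$$
By (3), $H$ depends on the field $\xi$ only through its value at $p$. The right side of (4) is linear in $u$, so it equals $\langle Z(\xi(p),p,\delta),u\rangle$ for an $E_0$-valued function $Z$. Formulas (3) and (4) define $Z$ for all $p\in\Omega$, all $\xi$ in a given bounded set, and all small $\delta\ne0$.

At $\delta=0$ we have $H=h\,\mathrm{Id}$, and $dH/d\delta$ maps $(u,0)$ to $(0,h\langle\xi-\nabla Y_0,u\rangle)$. The matrix function $\psi$ is smooth on symmetric matrices with spectrum in $I$. Its derivative at $h\,\mathrm{Id}$ is multiplication by $\psi'(h)$. Thus $Z$ extends smoothly through $\delta=0$, with
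$$Z(\xi,p,0)=\psi(h)\nabla V(p)+h\psi'(h)\big(\xi-\nabla Y_0(p)\big). \tag{5}$$

Write $\psi_j(h)=h\varphi_j(h)$. The functions $1,\psi_1,\dots,\psi_r$ are linearly independent, and hence so are $\psi_1',\dots,\psi_r'$. We can therefore choose $h_1,\dots,h_r\in I$ for which the matrix $(h_k\psi_j'(h_k))_{j,k}$ is invertible.

Take the direct sum of $r$ blocks with a common $\delta$. Block $k$ has value function $V/r$, curvature $h_k$ and field $\xi_k$. Let $Z_{jk}$ be its function $Z$ for the rule $\varphi_j$. Let $\bar\zeta^j$ be the orthogonal projection of $\zeta^j$ onto $E_0$. Consider the equations
$$\sum_{k=1}^rZ_{jk}(\xi_k,p,\delta)=\bar\zeta^j(p),\qquad j=1,\dots,r. \tag{6}$$
By (5), at $\delta=0$ this is an invertible affine system in $(\xi_1,\dots,\xi_r)$. The implicit function theorem and compactness of $\Omega$ give solutions $\xi_k(p,\delta)$ that are jointly smooth for $p\in\Omega$ and small $|\delta|$. The local solutions agree on overlaps by local uniqueness.

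Their $C^2$ norms in $p$ stay bounded as $\delta\to0$, so Lemma A.1 applies for small $\delta>0$. The resulting market has dimension $rn$ and value function $V$. By (6) and Walras' law,
$$z_i^{\varphi_j}(p)=\langle\bar\zeta^j(p),e_i-p\rangle=\zeta_i^j(p)-\langle p,\zeta^j(p)\rangle=\zeta_i^j(p).\qquad∎$$

### A.3 Proof of Proposition 4.3

Let $p$ be an interior zero of $z^\varphi$. Suppose that the vectors $g_i(p)$ do not span $\mathbb R^d$. Their rank is then at most $n-2$, so some nonzero $u\in E_0$ satisfies $\sum_iu_ig_i(p)=0$. Hence $w(p+\lambda u)=w(p)$ for small $\lambda$, and $V$ is constant on a segment. This is a contradiction.

So the $g_i(p)$ span $\mathbb R^d$, and $z^\varphi(p)=0$ gives $\varphi(H(p))\nabla U(w(p))=0$. Since $\varphi>0$, the model $w(p)$ is the global maximizer of $U$. ∎

### A.4 Proof of Theorem 4.4

Call a pair of functions *elementary* if it has the form
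$$\big(b/h,\ \psi(h)\,\partial(b/h)\big),$$
where $b$ and $h$ are affine on $\mathcal P$ and $h$ takes values in $I$. Let $\mathcal W$ be the uniform closure of the set of finite sums of elementary pairs. Since $b$ can be rescaled, $\mathcal W$ is a linear space.

Consider the one-coordinate market with $f_i(w)=h(e_i)w^2/2-\delta b(e_i)w$ and $\theta=1/\delta$. It has $w(p)=\delta b(p)/h(p)$. By (1), its value function and scores equal the elementary pair up to $O(\delta^2)$. Taking direct sums, it suffices to prove that $(V^*,\zeta)\in\mathcal W$.

Fix $h_0\in I$, affine functions $b$ and $u$, and an integer $k\ge1$. For small $\lambda$, the pair
$$\Big(\frac b{1+\lambda u},\ \psi\big(h_0(1+\lambda u)\big)\,\partial\frac b{1+\lambda u}\Big)$$
is elementary. Its Taylor coefficients in $\lambda$ are uniform limits of finite differences, so they belong to $\mathcal W$. With $c_j=h_0^j\psi^{(j)}(h_0)/j!$, the coefficient of $(-\lambda)^k$ is
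$$\Big(bu^k,\ \sum_{j=0}^k(-1)^jc_j\,u^j\partial(bu^{k-j})\Big).$$
The product rule gives
$$u^j\partial(bu^{k-j})=\Big(1-\frac jk\Big)\partial(bu^k)+\frac jk\,u^k\partial b .$$
The $k$th powers of affine functions span the polynomials of degree at most $k$. For every such polynomial $F$, we therefore have
$$\big(bF,\ A_k\,\partial(bF)+D_k\,F\,\partial b\big)\in\mathcal W, \tag{7}$$
where
$$A_k=\sum_{j=0}^k(-1)^j\Big(1-\frac jk\Big)c_j,\qquad D_k=\frac1k\sum_{j=1}^k(-1)^jj\,c_j .$$

We claim that $D_k\ne0$ for some $h_0\in I$. Otherwise $\psi$ solves a homogeneous linear differential equation of order $k$ whose leading coefficient does not vanish on $I$. If $\psi$ is a polynomial of degree at most $k$, differentiating $\psi(h_0(1+\lambda))=\sum_jc_j\lambda^j$ at $\lambda=-1$ gives $kD_k=-h_0\psi'(0)$. So the $k$ functions $1,h^2,\dots,h^k$ solve the equation, and they span its solution space. The hypothesis on $\varphi$ excludes this span, which proves the claim.

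Choose such an $h_0$, and let $F$ have degree at most $k-1$. Apply (7) to $(b,F)$ and to $(1,bF)$, and subtract. This gives $(0,F\partial b)\in\mathcal W$. Since $k$ was arbitrary, this holds for every polynomial $F$. By the Weierstrass theorem it holds for every continuous $F$.

Walras' law gives $\zeta=\sum_l\zeta_l\,\partial p_l$, because $\partial_ip_l=\mathbf 1\{i=l\}-p_l$. Hence $(0,\zeta)\in\mathcal W$ for every continuous Walrasian $\zeta$.

For a polynomial $F$, the field $\partial F$ is Walrasian. So (7) with $b=1$ now gives $(F,0)\in\mathcal W$, and a uniform limit gives $(V^*,0)\in\mathcal W$. Adding the two pairs completes the proof. ∎

### A.5 Proof of Theorem 4.5

Choose a smooth function $\chi_0:\mathcal P\to[0,1]$ that has compact support in the interior and equals one near $D$. Shrink $\varepsilon$ so that two conditions hold: $\chi_0=1$ within distance $\varepsilon$ of $D$, and every point within $2\varepsilon$ of $\Phi_\sigma(D)$ lies in $D$.

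Let $L$ be a Lipschitz constant of $\widetilde X=\chi_0^2X$ on $\mathcal P$. Choose $\varepsilon'\le\varepsilon$ with $\sigma e^{L\sigma}\varepsilon'\le\varepsilon/3$. The field $\zeta_i=\chi_0X_i/p_i$ is continuous and Walrasian. Apply Theorem 4.4 with $\varphi=1$, this field, accuracy $\varepsilon'$, and a polynomial $V^*$ that interpolates $v$. Below, constants may depend on this market and on $X$, $\chi_0$ and $\sigma$, but not on $\gamma$ or $T$.

We analyze a modified sampler that replaces $\hat u^t$ by $\chi_0(p^t)\hat u^t$ and normalizes without clipping. Put $a=\eta\gamma$ and $\ell_t=\|w^t-w(p^t)\|$. Write $\mathbb E_t$ for expectation given the history before round $t$.

**One step.** We have $\chi_0(p^t)\hat u^t=O(\gamma)$, so
$$p^{t+1}-p^t=\eta\,\chi_0(p^t)\,p^t\circ\big(\hat u^t-\langle p^t,\hat u^t\rangle\mathbf 1\big)+O(a^2)=O(a).$$
Moreover, $\mathbb E_t\hat u_i^t=\Delta U_i^t=\gamma z_i(p^t)+O(\gamma\ell_t+\gamma^2)$. By Walras' law, once $\eta\le\gamma$,
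$$\big\|\mathbb E_t[p^{t+1}-p^t]-a\widetilde X(p^t)\big\|\le a\big(\varepsilon'+C\ell_t+C\gamma\big). \tag{8}$$
The model takes a gradient step on $\sum_ip_i^tf_i$, with centered noise of size $O(\gamma)$. The point $w(p^t)$ moves by $O(a)=O(\gamma^2)$, and all models are bounded. Therefore
$$\mathbb E_t\ell_{t+1}^2\le(1-\gamma\mu)\ell_t^2+C\gamma^2. \tag{9}$$

**One window.** Divide time into windows of $M$ rounds, running past $T$ if needed to complete the last one. The martingale differences $\ell_{t+1}^2-\mathbb E_t\ell_{t+1}^2$ are $O(1)$, and the martingale differences $p^{t+1}-\mathbb E_tp^{t+1}$ are $O(a)$. Apply Azuma's inequality and a union bound. With probability tending to one, all their partial sums within all windows are at most $C\sqrt{M\log T}$ and $Ca\sqrt{M\log T}$, respectively. We work on this event.

Admissibility gives $M/\log T\to\infty$. Summing (9) over a window yields
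$$\frac1M\sum\ell_t^2\le C\gamma+\frac C\gamma\Big(\frac1M+\sqrt{\frac{\log T}M}\Big)=C\gamma+o(1).$$
Combine this with (8), the Cauchy–Schwarz inequality and $aM\le\sigma$. For a window starting at $t$ and every $k\le M$,
$$\Big\|p^{t+k}-p^t-a\sum_{j<k}\widetilde X(p^{t+j})\Big\|\le\sigma\varepsilon'+C\sqrt\gamma+o(1).$$
If $p^t\in D$, its orbit stays in $D$, where $\widetilde X=X$. The sequence $\Phi_{ka}(p^t)$ thus satisfies the same recursion with error $O(a)$. The discrete Gronwall inequality gives
$$\|p^{t+k}-\Phi_{ka}(p^t)\|\le e^{L\sigma}\big(\sigma\varepsilon'+C\sqrt\gamma+o(1)\big).$$
This is at most $\varepsilon$ when $\gamma_0$ is small and $T$ is large.

**All windows.** Since $aM\to\sigma$, the point $p^{t+M}$ lies within $2\varepsilon$ of $\Phi_\sigma(D)$, and hence in $D$. Induction from $p^0=o$ proves the conclusion for the modified sampler.

All its iterates lie within $\varepsilon$ of $D$. There $\chi_0=1$, and for large $T$ every coordinate exceeds $\alpha/n$. On our event, the modified sampler and the OSMD sampler therefore coincide when they use the same random numbers. ∎

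### A.6 Proof of Theorem 4.6

Use the block (2) with $h=1$, $\xi=0$ and $c=q$. By Lemma A.1 its value function is $V$.

The losses differ only by affine terms, so $g_i^t-g_j^t=(e_i-e_j,0)$ at every model. In particular, the last coordinate of every provider's update equals $(y^{t+1}-y^t)/\gamma$. This coordinate carries the prescribed value function, but every provider receives the same first-order credit for moving it.

Let $f_q=\sum_iq_if_i$ and $\bar g^t=-\nabla f_q(w^t)$. Since $U$ is quadratic and the updates are bounded,
$$\sum_iq_i\Delta U_i^t\ge\gamma\langle\theta-w(q),\bar g^t\rangle+\gamma\langle w(q)-w^t,\bar g^t\rangle-C\gamma^2 .$$
We have $\theta-w(q)=(0,c')$ for a constant $c'$. The first term is therefore $c'(y^{t+1}-y^t)$, which telescopes.

The function $f_q$ is convex, has a $\beta$-Lipschitz gradient and is minimized at $w(q)$. By co-coercivity, the second term is at least $\gamma\|\bar g^t\|^2/\beta$. Hence
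$$\max_i\sum_t\Delta U_i^t\ge\frac\gamma\beta\sum_t\|\bar g^t\|^2-C-C\gamma^2T .$$
Concavity of $U$ bounds the sampler's own gains:
$$\frac1K\sum_t\sum_{i\in S^t}\Delta U_i^t\le U(w^T)-U(w^0)\le C .$$
Subtracting and dividing by $\gamma T/\beta$, we obtain
$$\frac1T\sum_t\|\bar g^t\|^2\le\frac{\beta\widehat R}{\gamma B}+C\Big(\gamma+\frac1{\gamma T}\Big). \tag{10}$$

Finally, $g_i^t=\bar g^t+(e_i-q,0)$. Summing the model updates gives
$$\Big(\frac{N^T}B-q,\ 0\Big)=\frac{w^T-w^0}{\gamma T}-\frac1T\sum_t\bar g^t .$$
The left side and the average on the right are bounded, so their squared norms differ by at most $C/(\gamma T)$. Jensen's inequality and (10) finish the proof. ∎

### A.7 Proof of Corollary 4.7

After moving $q$ by at most $\varepsilon/2$, we may assume that it is interior. Choose $0<\lambda<\min_iq_i$. Apply Theorem 4.5 with
$$X(p)=q-p,\qquad D=\{p\in\mathcal P:\min_ip_i\ge\lambda\},\qquad\sigma=1,$$
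and accuracy $\varepsilon_1=\varepsilon/8$. For large $T$, on the event of that theorem,
$$\|p^{(j+1)M}-q\|\le\tfrac12\|p^{jM}-q\|+\varepsilon_1 .$$
So $\|p^t-q\|\le3\varepsilon_1+2^{1-j}$ throughout window $j$. The number of windows tends to infinity, so the average of $p^t$ is within $3\varepsilon_1+o(1)$ of $q$.

The difference between this average and $N^T/B$ is an average of bounded martingale differences, and it tends to zero in probability. ∎

### A.8 Proof of Theorem 5.1

**Membership.** The map $z$ is rational, and its denominators are powers of the functions $\sum_ip_ih_{ik}\ge\mu$. It can be evaluated in polynomial time, and its magnitude and Lipschitz constant have bounds of polynomial bit length. Let $z_+$ be its positive part. Lemma B.2 then applies to Nash's map
$$G(p)=\frac{p+z_+(p)}{1+\|z_+(p)\|_1}.$$
If $\|G(p)-p\|_\infty\le\varepsilon'$, then
$$\big\|z_+-\|z_+\|_1\,p\big\|_\infty\le(1+\|z\|_1)\varepsilon'.$$
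Taking the inner product with $z$ and using Walras' law gives $\|z_+\|^2\le\|z\|_1(1+\|z\|_1)\varepsilon'$. Some $\varepsilon'$ of polynomial bit length makes this at most $\varepsilon^2$.

**Hardness.** Take an $m\times m$ game $(P,Q)$ from Lemma B.1, and shift its payoffs into $[1,2]$. Let $n=2m$ and use the standard symmetrization
$$A=\begin{pmatrix}0&P\\Q^\top&0\end{pmatrix},\qquad\operatorname{gap}(p)=\max_i(Ap)_i-p^\top Ap .$$
Write $p=(sx,(1-s)y)$, where $x$ and $y$ are mixed strategies.

If $s<1/4$, the first $m$ entries of $Ap$ are at least $3/4$ and the others are at most $1/2$. Then $\operatorname{gap}(p)\ge3/16$. The case $s>3/4$ is symmetric. In the remaining case, $\operatorname{gap}(p)$ is at least $s(1-s)\ge3/16$ times either player's gain from deviating at $(x,y)$. Hence $\operatorname{gap}(p)\le1/(6m)$ yields a $1/m$-approximate Nash equilibrium.

Choose an inverse-polynomial rational $\lambda\le1/(96m)$ with $1+2\lambda<\beta$. On coordinates $(w_j,w_j')_{j\le n}$, define the regression market
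$$f_i=\sum_j\Big[\tfrac12w_j^2+\tfrac12(1+\lambda A_{ij})w_j'^2\Big]-\lambda(w_i+w_i'),\qquad\theta_j=\lambda^{-2},\quad\theta_j'=-\lambda^{-2}.$$
With $u=A^\top p$, the trained model has $w_j=\lambda p_j$ and $w_j'=\lambda p_j/(1+\lambda u_j)$. Substitution gives
$$\langle\theta,g_i(p)\rangle=\sum_jp_j\,\frac{A_{ij}-u_j}{1+\lambda u_j}.$$
This is within $4\lambda$ of $\sum_jp_j(A_{ij}-u_j)=(Ap)_i-p^\top Ap$.

Also $\|w(p)\|_1\le2\lambda$ and $\|g_i(p)\|_\infty\le2\lambda$. Since $z_i=\langle\theta-w(p),g_i(p)\rangle$, it follows that
$$\big|z_i(p)-(Ap)_i+p^\top Ap\big|\le4\lambda+4\lambda^2\le\frac1{12m}.$$
Every $1/(12m)$-equilibrium of this market therefore has $\operatorname{gap}(p)\le1/(6m)$. ∎

## Appendix B. Useful Lemmas

**Lemma B.1** (Chen, Deng and Teng, 2009). *Given an $m\times m$ bimatrix game with rational payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/m$ by deviating.*

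**Lemma B.2** (Etessami and Yannakakis, 2010, Section 2). *Consider a family of maps $G$ from a simplex to itself. Suppose that each can be evaluated at rational points in polynomial time, and has a Lipschitz constant at most exponential in a polynomial of its description length. Given $G$ and a rational $\varepsilon'>0$, the problem of finding $p$ with $\|G(p)-p\|_\infty\le\varepsilon'$ is in PPAD.*
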